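\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{\textbf{A short proof of null controllability for a nonlinear age, space and two-sex structured population model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simpor\'e and Traor\'e proved that a diffusive two-sex population with a nonlinear birth law can be driven to zero by controls localized in space and age. We give a short direct proof. The habitat is a bounded connected $C^2$ domain, the life span is $A$, and the birth rate is bounded, continuous and zero below an age $b$. Males are controlled at ages $(a_1,a_2)$ and females at ages $(b_1,b_2)$, where $b_1<b$. For $T>\max\{A-a_2,\ \max(a_1,b_1)+A-b_2\}$ and any $L^2$ data, we construct controls and a solution, without sign constraint, that vanishes at time $T$. This contains their theorem.

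The method is to apply one fixed null control operator of the heat equation to the cohorts, one by one. Newborn females then disappear before they are fertile, so births stop. A fixed point theorem is used only to solve the birth equation.
\end{abstract}

\noindent\textbf{Key words}: two-sex population model, null controllability, characteristics, heat equation.\\
\textbf{AMS subject classifications.} 93B05, 92D25.

\section{Introduction and Main results}

This paper concerns the following control system, introduced by Simpor\'e and Traor\'e \cite{ST}:
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
m_t+m_a-K_m\Delta m+\mu_m m=\chi_{\Xi}v_m&\text{in }Q,\\
f_t+f_a-K_f\Delta f+\mu_f f=\chi_{\Xi'}v_f&\text{in }Q,\\
m=f=0&\text{on }\Sigma,\\
m(x,a,0)=m_0,\quad f(x,a,0)=f_0&\text{in }Q_A,\\
m(x,0,t)=(1-\gamma)N(x,t),\quad f(x,0,t)=\gamma N(x,t)&\text{in }Q_T,\\
N=\int_0^A\beta(a,M)f\,da,\quad M=\int_0^A\lambda(a)m\,da&\text{in }Q_T.
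\end{array}
\right.
\end{equation}
The unknowns $m$ and $f$ are the male and female densities at position $x$, age $a$ and time $t$, and $N$ is the density of births. The habitat $\Omega\subset\mathbb R^d$ is a bounded connected open set with $C^2$ boundary. The constants satisfy $K_m,K_f>0$ and $0<\gamma<1$. We write
\[
Q_A=\Omega\times(0,A),\quad Q_T=\Omega\times(0,T),\quad Q=Q_A\times(0,T),\quad \Sigma=\partial\Omega\times(0,A)\times(0,T).
\]
The controls $v_m$ and $v_f$ act on
\[
\Xi=\omega\times(a_1,a_2)\times(0,T),\qquad \Xi'=\omega'\times(b_1,b_2)\times(0,T),
\]
where $\omega,\omega'\subset\Omega$ are nonempty and open, $0\le a_1<a_2\le A$ and $0\le b_1<b_2\le A$. Solutions are defined by integration along characteristics, as recalled in Section 2.1. As in \cite{ST}, no sign is imposed on states or controls.

We use the following assumptions, all of which follow from $(H_1)$--$(H_5)$ of \cite{ST}.
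\begin{itemize}
\item[$(A_1)$] The mortality rates $\mu_m,\mu_f$ are nonnegative and belong to $L^1_{loc}([0,A))$.
\item[$(A_2)$] $\beta$ is bounded and continuous on $[0,A]\times\mathbb R$, and $\lambda\in L^\infty(0,A)$.
\item[$(A_3)$] There is $b\in(0,A)$ such that $\beta(a,p)=0$ for all $a<b$ and $p\in\mathbb R$.
\end{itemize}

\begin{theorem}\label{main}
Assume $(A_1)$--$(A_3)$, $b_1<b$ and
\[
T>T^*:=\max\{A-a_2,\ \max(a_1,b_1)+A-b_2\}.
\]
For every $(m_0,f_0)\in L^2(Q_A)^2$ there are controls $(v_m,v_f)\in L^2(\Xi)\times L^2(\Xi')$ and an associated solution $(m,f)$ of \eqref{sys} such that
\[
m(x,a,T)=f(x,a,T)=0\quad\text{a.e. in }Q_A.
\]
\end{theorem}

Theorem 1.1 of \cite{ST} assumes $a_1<b$, $(a_1,a_2)\subset(b_1,b_2)$ and $T>a_1+A-a_2$. In that case $b_1<b$ and
\[
T^*=\max\{A-a_2,\ a_1+A-b_2\}\le a_1+A-a_2,
\]
so it is contained in Theorem \ref{main}. The last inequality is strict when $a_1>0$ and $b_2>a_2$.

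The same argument applies when only one sex is controlled.

\begin{theorem}\label{one}
Assume $(A_1)$--$(A_2)$ and let $(m_0,f_0)\in L^2(Q_A)^2$.
\begin{itemize}
\item[(1)] Let $v_f=0$, $T>A-a_2$ and $\varrho>a_1$. There are $v_m\in L^2(\Xi)$ and an associated solution of \eqref{sys} with $m(x,a,T)=0$ for a.e. $x\in\Omega$ and $a\in(\varrho,A)$.
\item[(2)] Let $v_m=0$, and assume also $(A_3)$, $b_1<b$ and $T>b_1+A-b_2$. There are $v_f\in L^2(\Xi')$ and an associated solution of \eqref{sys} with $f(x,a,T)=0$ a.e. in $Q_A$.
\end{itemize}
\end{theorem}

Part (1) with $a_1=0$ is Theorem 1.2-(1) of \cite{ST}. Part (2) corresponds to Theorem 1.2-(2) there, where the female age window is called $(a_1,a_2)$. That statement does not repeat the condition that the window starts before $b$, but the propositions invoked in its proof require it.

Like the argument of \cite{ST}, our proofs produce controls together with a solution. Uniqueness for the nonlinear system is not studied in \cite{ST}. The next complement, which the two theorems do not use, gives it for the Lipschitz birth rates and bounded data of the standing assumptions of that paper.

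\begin{proposition}\label{uniq}
Suppose in addition that $|\beta(a,p)-\beta(a,q)|\le L|p-q|$ for all $a,p,q$, and that either $d\le3$ or $f_0\in L^\infty(Q_A)$. Then the controls in Theorems \ref{main} and \ref{one} can be chosen so that \eqref{sys} has exactly one solution.
\end{proposition}

\begin{remark}
We do not claim uniqueness when $d\ge4$ and $f_0$ is unbounded. Connectedness of $\Omega$ is used only to control the heat equation, and it would suffice that $\omega$ and $\omega'$ meet every component. This condition is tacit in \cite{ST}, whose Proposition 2.3 fails without it.
\end{remark}

Characteristics have long been used to control such models. For a linear one-sex model with diffusion, Ainseba and Ani\c{t}a \cite{AA1,AA2} prescribe the births, control parabolic equations along characteristics and recover the birth law by a fixed point. We follow that general scheme. Hegoburu, Magal and Tucsnak \cite{HMT} construct controls directly for the model without diffusion, and Bargo and Simpor\'e \cite{BS} follow their approach for a linear diffusive model controlled from age zero. For a general age window, the time $a_1+A-a_2$ comes from the linear theory of Maity, Tucsnak and Zuazua \cite{MTZ1,MTZ2}, who apply observability estimates along the characteristics of the adjoint equation. Our accounting of ages and times is the forward counterpart of theirs. A nonlinear birth law for one sex was treated by O.~Traor\'e \cite{Tr}. The two-sex model without diffusion was treated in \cite{TSST} by observability and Kakutani's theorem.

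The proof in \cite{ST} freezes $M$, which leaves a coupled linear system with nonlocal birth terms. It establishes an observability inequality for the adjoint system, uniformly in $M$. It then minimizes a penalized functional, applies Schauder's theorem to the approximately controlled states and removes the penalization.

Here we freeze $N$. The two sexes and all the cohorts are then uncoupled, and we can write down a control rule that removes newborn females before age $b$, whatever $N$ is. No adjoint system, penalization or passage to the limit is needed. The only result we take from control theory is the null controllability of the scalar heat equation, which \cite{ST} also quotes, in dual form.

Section 2 constructs the control when the births are prescribed. Theorems \ref{main} and \ref{one} are proved in Sections 3 and 4, and Proposition \ref{uniq} in Section 5.

\section{Control of an auxiliary system with prescribed births}

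Let $H=L^2(\Omega)$, with norm $\|\cdot\|$. We regard functions as $H$-valued and omit $x$. Let $(K,\mu,\mathcal O,r_1,r_2)$ stand for either $(K_m,\mu_m,\omega,a_1,a_2)$ or $(K_f,\mu_f,\omega',b_1,b_2)$, and put
\[
G=\mathcal O\times(r_1,r_2)\times(0,T),\qquad \pi(a)=e^{-\int_0^a\mu(r)\,dr}.
\]
For $u_0\in L^2(Q_A)$, $B\in L^2(Q_T)$ and $v\in L^2(G)$, extended by zero, consider
\begin{equation}\label{aux}
\left\{
\begin{array}{ll}
u_t+u_a-K\Delta u+\mu u=v&\text{in }Q,\\
u=0&\text{on }\Sigma,\\
u(a,0)=u_0(a),\quad u(0,t)=B(t).&
\end{array}
\right.
\end{equation}

\subsection{Reduction to the heat equation}

A \emph{cohort} is a characteristic line $t-a=c$, with $-A<c<T$. It enters the rectangle $(0,A)\times(0,T)$ at the age $\alpha=\max(-c,0)$, with the datum
\[
z_c=u_0(-c)\quad\text{if }c<0,\qquad z_c=B(c)\quad\text{if }c>0.
\]
The time elapsed since entry is $s=a-\alpha=\min(a,t)$. The change of variables $(a,t)\mapsto(c,s)$ preserves measure and turns $\partial_t+\partial_a$ into $\partial_s$. Write
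\begin{equation}\label{change}
u(a,t)=\frac{\pi(a)}{\pi(\alpha)}\,y_c(s),\qquad v(a,t)=\frac{\pi(a)}{\pi(\alpha)}\,w_c(s),
\end{equation}
and note that $0<\pi(a)/\pi(\alpha)\le1$ by $(A_1)$. Then \eqref{aux} says that, for a.e. $c$, the triple $(y,w,z)=(y_c,w_c,z_c)$ satisfies
\begin{equation}\label{heat}
y_s-K\Delta y=w,\qquad y|_{\partial\Omega}=0,\qquad y(0)=z.
\end{equation}

This is the usual notion of solution of \eqref{aux} (see \cite{Webb}). It determines $u(a,t)$ for every $t\in[0,T]$ and a.e. $a$. Integrating over $c$ the energy estimate and the weak formulation on each cohort shows that $u$ is a weak solution in $L^2((0,A)\times(0,T);H^1_0(\Omega))$, the space used in \cite{ST}. A solution of \eqref{sys} is a pair $(m,f)\in L^2(Q)^2$ whose components solve \eqref{aux} with $B=(1-\gamma)N$ and $B=\gamma N$, where $N$ is given by the last line of \eqref{sys}.

We shall use the standard smoothing estimate for \eqref{heat}:
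\begin{equation}\label{smooth}
\|y(s)\|+\sqrt s\,\|y(s)\|_{H^1_0(\Omega)}\le C\big(\|z\|+\|w\|_{L^2(0,A;H)}\big),\qquad 0<s\le A.
\end{equation}

\subsection{Construction of the control}

\begin{proposition}\label{cohort}
Assume $(A_1)$ and let $0<\delta<r_2-r_1$. There is a bounded linear map $(u_0,B)\mapsto v$ from $L^2(Q_A)\times L^2(Q_T)$ to $L^2(G)$ for which the solution of \eqref{aux} satisfies
\begin{equation}\label{dead}
u(a,t)=0\quad\text{whenever }a\ge r_1+\delta\ \text{ and }\ t\ge A-r_2+\delta.
\end{equation}
This solution has the form
\begin{equation}\label{form}
u(a,t)=
\begin{cases}
\dfrac{\pi(a)}{\pi(a-t)}\,U_{a-t}(t)\,u_0(a-t)&\text{if }a>t,\\[3mm]
\pi(a)\,U_0(a)\,B(t-a)&\text{if }a<t,
\end{cases}
\end{equation}
where the linear operators $U_\alpha(s)$ do not depend on $(u_0,B)$ and satisfy
\begin{equation}\label{bound}
\|U_\alpha(s)z\|+\sqrt s\,\|U_\alpha(s)z\|_{H^1_0(\Omega)}\le C_0\|z\|,\qquad 0\le\alpha<A,\quad 0<s\le A.
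\end{equation}
\end{proposition}

The proof rests on the classical theorem of Lebeau--Robbiano \cite{LR} and Fursikov--Imanuvilov \cite{FI}; the second reference covers $C^2$ domains. Linearity in $z$ is obtained by taking the control of least $L^2$ norm.

\begin{proposition}\label{LR}
For $K,\delta>0$ and a nonempty open set $\mathcal O\subset\Omega$, there is a bounded linear operator $\mathcal C:H\to L^2(\mathcal O\times(0,\delta))$ such that, for every $z\in H$, the solution of \eqref{heat} with $w=\mathcal Cz$, extended by zero, satisfies $y(\delta)=0$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{cohort}]
A cohort with entry age $\alpha\ge r_2-\delta$ is left alone. Any other cohort evolves freely for the time $\tau=\max(r_1-\alpha,0)$ it needs to reach the age window, and is then steered to zero in time $\delta$. That is, we set
\[
(W_\alpha z)(s)=
\begin{cases}
\big(\mathcal C e^{\tau K\Delta}z\big)(s-\tau)&\text{if }\alpha<r_2-\delta\text{ and }\tau<s<\tau+\delta,\\
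0&\text{otherwise},
\end{cases}
\]
where $e^{sK\Delta}$ is the Dirichlet heat semigroup. Let $U_\alpha(s)z$ be the solution of \eqref{heat} with $w=W_\alpha z$. Since $\|W_\alpha z\|_{L^2(0,A;H)}\le\|\mathcal C\|\,\|z\|$, estimate \eqref{smooth} gives \eqref{bound}. By the choice of $\mathcal C$,
\begin{equation}\label{kill}
U_\alpha(s)=0\quad\text{if }\alpha<r_2-\delta\ \text{ and }\ s\ge\tau+\delta.
\end{equation}

Define $v$ by \eqref{change} with $w_c=W_\alpha z_c$. It is measurable, because $(\alpha,z)\mapsto W_\alpha z\in L^2(0,A;H)$ is continuous for $\alpha<r_2-\delta$ and zero elsewhere. Moreover
\[
\|v\|_{L^2(Q)}^2\le\|\mathcal C\|^2\int_{-A}^T\|z_c\|^2\,dc=\|\mathcal C\|^2\big(\|u_0\|^2_{L^2(Q_A)}+\|B\|^2_{L^2(Q_T)}\big).
\]
A cohort with $\alpha<r_2-\delta$ is acted on only at ages between $\max(\alpha,r_1)$ and $\max(\alpha,r_1)+\delta<r_2$. Hence $v$ vanishes outside $G$. Formula \eqref{form} is \eqref{change} with $y_c(s)=U_\alpha(s)z_c$.

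Finally, let $r_1+\delta\le a<A$ and $t\ge A-r_2+\delta$. Then $\alpha=\max(a-t,0)<r_2-\delta$. Also $s=\min(a,t)\ge\delta$ and $s=a-\alpha\ge r_1-\alpha+\delta$, so $s\ge\tau+\delta$. Thus \eqref{kill} gives \eqref{dead}.
\end{proof}

\begin{remark}\label{free}
For the control $v=0$, formulas \eqref{form} and \eqref{bound} hold with $U_\alpha(s)=e^{sK\Delta}$.
\end{remark}

\section{Proof of Theorem \ref{main}}

Fix $(m_0,f_0)\in L^2(Q_A)^2$. For each sex choose a control rule: either that of Proposition \ref{cohort} or the zero control. Given $N\in L^2(Q_T)$, let $m_N$ and $f_N$ be the resulting solutions \eqref{form}, with data $(m_0,(1-\gamma)N)$ and $(f_0,\gamma N)$. Put
\[
M_N=\int_0^A\lambda(a)\,m_N\,da,\qquad \Phi(N)=\int_0^A\beta(a,M_N)\,f_N\,da.
\]
If $\Phi(N)=N$, then $(m_N,f_N)$ solves \eqref{sys} with the controls that the chosen rules assign to these data.

\begin{proposition}\label{fix}
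Under $(A_1)$--$(A_2)$, the map $\Phi$ has a fixed point in $L^2(Q_T)$.
\end{proposition}

\begin{proof}
\textbf{Step 1: an invariant set.} Let $R=\int_0^A\|f_0(a)\|\,da$. By \eqref{form} and \eqref{bound},
\begin{equation}\label{growth}
\int_0^A\|f_N(a,t)\|\,da\le C_0\Big(R+\int_0^t\|N(s)\|\,ds\Big).
\end{equation}
With $C_1=C_0\|\beta\|_\infty$, define
\[
S=\{N\in L^2(Q_T):\ \|N(t)\|\le C_1Re^{C_1t}\text{ for a.e. }t\}.
\]
For $N\in S$, \eqref{growth} gives $\|\Phi(N)(t)\|\le C_1\big(R+R(e^{C_1t}-1)\big)=C_1Re^{C_1t}$. Thus $\Phi(S)\subset S$. The set $S$ is nonempty, convex, closed and bounded in a separable Hilbert space, so it is compact and metrizable for the weak topology.

\textbf{Step 2: weak continuity.} Let $N_k\rightharpoonup N$ in $S$. Formula \eqref{form} for the males gives
\[
M_{N_k}(t)-M_N(t)=(1-\gamma)\int_0^{\min(t,A)}\lambda(a)\,\pi(a)\,U_0(a)\,(N_k-N)(t-a)\,da.
\]
For fixed $t$, the right side is the image of $N_k-N$ under a bounded linear operator from $L^2(Q_T)$ to $H$, so it tends to zero weakly in $H$. By \eqref{bound} and the definition of $S$, its $H^1_0(\Omega)$ norm is at most $C\int_0^Aa^{-1/2}\,da$, uniformly in $k$ and $t$. By Rellich's theorem it therefore tends to zero strongly in $H$. Dominated convergence in $t$ gives $M_{N_k}\to M_N$ in $L^2(Q_T)$.

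Let $\varphi\in L^2(Q_T)$. Since $\beta$ is bounded and continuous, dominated convergence along a.e. convergent subsequences gives $\beta(a,M_{N_k})\varphi\to\beta(a,M_N)\varphi$ in $L^2(Q)$. The map $N\mapsto f_N$ is affine and continuous, so $f_{N_k}\rightharpoonup f_N$ in $L^2(Q)$. Consequently
\[
\int_{Q_T}\Phi(N_k)\,\varphi=\int_Q\beta(a,M_{N_k})\,\varphi\,f_{N_k}\longrightarrow\int_Q\beta(a,M_N)\,\varphi\,f_N=\int_{Q_T}\Phi(N)\,\varphi.
\]
Thus $\Phi:S\to S$ is weakly continuous. The Schauder--Tychonoff theorem \cite{Ty} states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. It applies to $\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Choose
\[
0<\delta<\min\Big\{a_2-a_1,\ b_2-b_1,\ b-b_1,\ \frac{T-T^*}{2}\Big\}.
\]
Use the rule of Proposition \ref{cohort} for both sexes. Let $N$ be a fixed point of $\Phi$, and let $(m,f)=(m_N,f_N)$ be the corresponding solution of \eqref{sys}.

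\emph{Births stop at the time $t_0=A-b_2+\delta$.} Let $t\ge t_0$. For $a\ge b_1+\delta$ we have $f(a,t)=0$ by \eqref{dead}. For $a<b_1+\delta$ we have $a<b$, so $\beta(a,\cdot)=0$. Hence $N(t)=0$ for a.e. $t\in(t_0,T)$.

\emph{Both sexes vanish at time $T$.} Let $u$ be $m$ or $f$, with age window $(r_1,r_2)$. Since $T\ge A-r_2+\delta$, \eqref{dead} gives $u(a,T)=0$ for $a\ge r_1+\delta$. If $a<r_1+\delta$, then
\[
T-a>T^*+\delta-r_1\ge t_0.
\]
These individuals would have been born after $t_0$, so the second line of \eqref{form} gives $u(a,T)=0$ for a.e. such $a$.
\end{proof}

\section{Proof of Theorem \ref{one}}

\subsection{Proof of Theorem \ref{one}-(1)}
Take $0<\delta<\min\{a_2-a_1,\ \varrho-a_1,\ T-A+a_2\}$. Use the rule of Proposition \ref{cohort} for the males and the zero control for the females. Proposition \ref{fix} provides a solution of \eqref{sys}. By \eqref{dead}, $m(a,T)=0$ for $a\ge a_1+\delta$, and in particular for $a>\varrho$. \qed

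\subsection{Proof of Theorem \ref{one}-(2)}
Take $0<\delta<\min\{b_2-b_1,\ b-b_1\}$ with $T>b_1+A-b_2+2\delta$. Use the rule of Proposition \ref{cohort} for the females and the zero control for the males, and apply Proposition \ref{fix}. As in Section 3, $N(t)=0$ for a.e. $t>t_0=A-b_2+\delta$. For $a\ge b_1+\delta$, \eqref{dead} gives $f(a,T)=0$. For $a<b_1+\delta$ we have $T-a>t_0$, and \eqref{form} gives the same conclusion. \qed

\section{Proof of Proposition \ref{uniq}}

\textbf{Step 1: if $f_0$ is bounded, $f$ can be taken bounded.} We first replace $\mathcal C$ by an operator that is bounded from $H$ to $L^\infty(\mathcal O\times(0,\delta))$, using a known cut-off device (see \cite{BGP}). Take a ball $\mathcal O_0$ with closure in $\mathcal O$, and $\theta\in C_c^\infty(\mathcal O)$ equal to $1$ near $\overline{\mathcal O_0}$. Take $\eta\in C^\infty([0,\delta])$ with $\eta=1$ on $[0,\delta/2]$ and $\eta(\delta)=0$.

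Let $h(s)=e^{sK\Delta}z$. Let $\hat y$ equal $h$ up to time $\delta/2$ and then be steered to $\hat y(\delta)=0$ by Proposition \ref{LR}, with a control in $\mathcal O_0$. The function $y=(1-\theta)\hat y+\theta\eta h$ vanishes at $s=\delta$ and solves \eqref{heat} with
\[
w=\theta\eta'h+2K\nabla\theta\cdot\nabla(\hat y-\eta h)+K(\Delta\theta)(\hat y-\eta h).
\]
This control is linear in $z$, supported in $\mathcal O$, and zero for $s<\delta/2$. The homogeneous heat equation is satisfied by $h$ in $\Omega$ and by $\hat y$ near the support of $\nabla\theta$. Interior estimates therefore give $\|w\|_{L^\infty}\le C\|z\|$, and we set $\mathcal Cz=w$.

By the maximum principle, we now have $\|U_\alpha(s)z\|_{L^\infty(\Omega)}\le C_0'\|z\|_{L^\infty(\Omega)}$ for some $C_0'\ge1$. This bound also holds for the zero control. Put $C_2=C_0'\|\beta\|_\infty$. Step 1 of the proof of Proposition \ref{fix}, repeated in the norm of $L^\infty(\Omega)$, shows that $\Phi$ preserves the nonempty closed convex set
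\[
S'=\{N\in S:\ |N(x,t)|\le C_2A\|f_0\|_{L^\infty}e^{C_2t}\text{ a.e.}\}.
\]
We may thus take the fixed point in $S'$. Then $f$ is bounded, by \eqref{form}.

\medskip
\noindent\textbf{Step 2: uniqueness.} Let $(m,f)$ be the constructed solution. Let $(\tilde m,\tilde f)$ be any solution with the same data and the same functions $v_m,v_f$, and put $D=N-\tilde N$. The differences $m-\tilde m$ and $f-\tilde f$ solve \eqref{aux} with $u_0=0$, $v=0$ and $B=(1-\gamma)D$ or $B=\gamma D$. They are therefore given by Remark \ref{free}. Moreover
\[
|D|\le L\,|M-\tilde M|\,F+\|\beta\|_\infty\int_0^A|f-\tilde f|\,da,\qquad\text{where } F=\int_0^A|f|\,da.
\]
At time $t$, the $H$ norms of $M-\tilde M$ and of the last integral in the inequality are at most $C\int_0^t\|D(s)\|\,ds$. If $f_0$ is bounded, then $F$ is bounded by Step 1. If $d\le3$, then $\|F(t)\|\le C$ by \eqref{growth}, and the heat kernel bound $\|e^{sK\Delta}\|_{L^2\to L^\infty}\le Cs^{-d/4}$ gives
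\[
\|M(t)-\tilde M(t)\|_{L^\infty(\Omega)}\le C\int_0^t(t-s)^{-d/4}\|D(s)\|\,ds.
\]
In both cases,
\[
\|D(t)\|\le C\int_0^t(t-s)^{-3/4}\|D(s)\|\,ds\quad\text{for a.e. }t\in(0,T).
\]
Multiply by $e^{-\sigma t}$ and integrate. The finite number $I=\int_0^Te^{-\sigma t}\|D(t)\|\,dt$ satisfies $I\le C\,\Gamma(1/4)\,\sigma^{-1/4}I$, so $I=0$ for large $\sigma$. Hence $D=0$ and $(\tilde m,\tilde f)=(m,f)$. \qed

\end{document}
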